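# An Invariance Principle for Time-Consistent Asset Allocation with Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-consistent investor maximizes expected gains minus a convex penalty of a law-invariant, positively homogeneous risk measure, where the penalty behaves like a power $\beta>1$ at zero. We ask whether the Nash equilibrium of the $\alpha$-stable Lévy market, $1<\alpha\le2$, is recovered when returns are merely i.i.d. in the normal domain of attraction of the stable law. Several assets are allowed if all admissible portfolios have the same skewness in the limit. For sublinear risk measures that are continuous on $L^1$, such as Average Value at Risk, the answer is yes whenever portfolio returns have no atoms. For one asset this is sharp: for every law with an atom, convergence fails for some such risk measure and penalty. On the symmetric binomial tree with a constant market price of risk, an investor using Value at Risk or Average Value at Risk at a level below $1/4$ holds stock only in the last period, and one who penalizes the squared mean absolute deviation holds $4/\pi$ times the Black–Scholes position. For Value at Risk, convergence holds for symmetric unimodal returns with continuous positive densities, but fails for a mixture of two normal laws.

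## 1 Introduction

We study an investor who, at every date, evaluates the gains and losses $G$ still to come by

$$J(G)=\mathbb E[G]-F(\rho(G)).\tag{1.1}$$

Here $\rho$ is a law-invariant, positively homogeneous, and cash- or shift-invariant risk measure, and $F$ is a convex penalty with $F'(x)$ asymptotically proportional to $x^{\beta-1}$ at zero, $\beta>1$. The investor cannot commit and plays a Nash subgame equilibrium against her later selves, as in Strotz [17].

Fießinger and Stadje [7] analyzed this problem in markets driven by $\alpha$-stable Lévy processes, including the Black–Scholes market. Their method rests on exact stability: the gains of every deterministic strategy have the same law up to location and scale. The usual reason to work with stable laws, however, is that they are limits. We therefore ask whether the equilibrium survives when one-period returns are only *attracted* to the stable law.

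The central limit theorem does not answer this. With $N$ periods, each self decides on a contribution to total risk of order $1/N$, which is in general far below the error of the stable approximation. Moreover, backward induction starts at maturity, where no averaging has taken place, and all earlier selves respond to what happens there.

Our answer is as follows. Suppose that returns are i.i.d. in the normal domain of attraction of a stable law with $1<\alpha\le 2$ and that, as in [7], all admissible portfolios have the same skewness in the limit. For sublinear, $L^1$-continuous risk measures, the equilibria converge to an explicit equilibrium of the Lévy market as soon as portfolio returns are atomless (Theorem 4.1). No density, Cramér condition, additional moment, or bound on strategies is needed. Conversely, for one asset, every law with an atom admits such a risk measure and a power penalty for which the investor trades only in the last two periods (Theorem 5.3). Thus, for one asset, **convergence holds for all these preferences if and only if returns are atomless.**

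The failure already occurs for standard risk measures on the binomial tree, where the limit can be zero, or positive but wrong (Theorem 5.1). For Value at Risk we prove convergence for symmetric unimodal returns with continuous positive densities, and show that smoothness alone is not enough (Theorem 5.5).

Convergence of discrete-time equilibria was proved by Czichowsky [3] for the mean-variance problem of Basak and Chabakauri [1]. Fießinger and Stadje [7, Section 5] prove it along subsequences for (1.1) with exactly stable increments and, under further conditions, identify the limit as an equilibrium for shift-invariant $\rho$ and $\beta\ge\alpha$. Desmettre [4] obtains rates for smooth functions of expectations in uniformly elliptic diffusion models. The last two works discretize the decision dates but keep the exact transition law. The effect of changing the law has been studied for expected utility by Kreps and Schachermayer [12], who prove convergence of optimal values for random walks with bounded steps when the asymptotic elasticity is below one, and by Hubalek and Schachermayer [11] for binomial models. Bayraktar et al. [2] study it for time-inconsistent stopping. We know of no such result for equilibria under general risk measures.

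Our main estimate, Proposition 4.5, is related to the sensitivities and granularity adjustments of risk measures in smooth models, see Gouriéroux et al. [10] and Gordy and Marrone [9]. Its proof uses Fourier arguments in the tradition of Stone [16] and Esseen [8].

Section 2 collects facts on stable laws, and Section 3 introduces the model. Section 4 proves the invariance principle, and Section 5 gives the counterexamples. Technical proofs are in Appendix A.

## 2 Basics about stable laws and their domains of attraction

Let $1<\alpha\le2$ and $\alpha'=\alpha/(\alpha-1)$. Let $L$ be a centered $\alpha$-stable Lévy process in $\mathbb R^d$ that is not confined to a hyperplane. We write $\|v\|$ for the scale of $v\cdot L_1$, normalized so that $\|v\|=|v|$ if $d=1$. It is an $L^\alpha$-norm of $x\mapsto v\cdot x$ with respect to the spectral measure, and hence a strictly convex norm.

**Assumption 1.** $\mathcal V\subset\mathbb R^d$ is a closed convex cone, and there is a random variable $Z$ with $v\cdot L_1\overset d=\|v\|Z$ for all $v\in\mathcal V$.

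This holds in the three cases considered in [7]: $L$ is symmetric; $\mathcal V\subset\mathbb R^d_{\ge0}$ and $L$ has only upward or only downward jumps; or $d=1$ and $\mathcal V=\mathbb R_{\ge0}$. Since $\alpha>1$, the variable $Z$ has a continuous, strictly positive density. We write $\mathbb Ee^{itZ}=e^{-\psi(t)}$.

**Assumption 2.** $\xi,\xi_1,\xi_2,\dots$ are i.i.d. and centered, and $n^{-1/\alpha}(\xi_1+\dots+\xi_n)$ converges in law to $L_1$.

Let $\varphi(v)=\mathbb Ee^{iv\cdot\xi}$. The locally uniform convergence of $\varphi(n^{-1/\alpha}v)^n$ gives

$$\varphi(tv)=\exp\big(-\|v\|^\alpha\psi(t)+o(\|tv\|^\alpha)\big)\quad\text{as }tv\to0,\ t\in\mathbb R,\ v\in\mathcal V.\tag{2.1}$$

We call $\xi$ *atomless* if $v\cdot\xi$ has no atoms for every $v\in\mathcal V\setminus\{0\}$, and *non-lattice* if $|\varphi(v)|<1$ for all these $v$. The first property implies the second.

For a finite list $\mathbf v=(v_1,\dots,v_n)$ in $\mathcal V$, put

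$$S(\mathbf v)=\sum_k v_k\cdot\xi_k,\qquad b(\mathbf v)=\Big(\sum_k\|v_k\|^\alpha\Big)^{1/\alpha}.$$

Limits of such sums will have the form

$$X=c_0Z+\sum_{j\ge1}c_j\cdot\xi_j,\qquad c_0\ge0,\quad c_j\in\mathcal V,\quad\sum_{j\ge1}\|c_j\|^\alpha<\infty,\tag{2.2}$$

with independent summands. Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 3 Model setup and basic definitions

### 3.1 Model setup

We index by the time to maturity $\tau\in[0,T]$. Consider a market with short rate $r$, drift $\mu$, and invertible volatility matrix $\sigma$. Holding the amounts $u$ gives the *exposure* $z=e^{r\tau}\sigma^\top u$, which we require to lie in $\mathcal V$. We assume that $m=\sigma^{-1}(\mu-r)$ is deterministic and continuous, and that

$$\theta(\tau):=\max\{m(\tau)\cdot v:v\in\mathcal V,\ \|v\|\le1\}>0.$$

By strict convexity, the maximizer $\omega(\tau)$ is unique and continuous in $\tau$.

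In the Lévy market, the gains of a deterministic strategy over the risk-free benchmark, with remaining time $\tau$, have the law of

$$\int_0^\tau m\cdot z\,ds+\Big(\int_0^\tau\|z\|^\alpha ds\Big)^{1/\alpha}Z.\tag{3.1}$$

In the $N$-period market we set $\delta=T/N$ and number the periods *backwards*, so that period $1$ is the last. Let $m_n,\theta_n,\omega_n$ be the values of $m,\theta,\omega$ at $n\delta$. The gains over the last $n$ periods are

$$G_n=\sum_{k=1}^nz_k\cdot(m_k\delta+\delta^{1/\alpha}\xi_k).$$

### 3.2 Risk measures

**Assumption 3.** $F\in C^1(\mathbb R)$ vanishes on $(-\infty,0]$ and is strictly convex on $[0,\infty)$. For some $\beta>1$, the ratio $F'(x)/x^{\beta-1}$ has a limit in $(0,\infty)$ as $x\downarrow0$.

We set $\chi=1$ if $\rho$ is cash-invariant and $\chi=0$ if it is shift-invariant, so that $\rho(X+x)=\rho(X)-\chi x$ for $x\in\mathbb R$. Define

$$D(X)=\rho(X-\mathbb EX),\qquad\varrho=D(Z).$$

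Then $\rho(X)=D(X)-\chi\mathbb EX$. We consider two cases.

**(C)** $\rho$ is law-invariant, positively homogeneous, subadditive, finite and continuous on $L^1$ of an atomless probability space, and $D\not\equiv0$.

**(V)** $\rho(X)$ is $\mathrm{VaR}^p(X)=\inf\{x:\mathbb P(X+x<0)\le p\}$ or $\mathrm{VaR}^p(X-\mathbb EX)$, with $0<p<1/2$. For unit vectors $\omega\in\mathcal V$, the return $\omega\cdot\xi$ has a density $f_\omega(x)$ that is strictly positive, even, non-increasing in $|x|$, and jointly continuous in $(\omega,x)$.

Case (C) contains Average Value at Risk $\mathrm{AVaR}^p=\frac1p\int_0^p\mathrm{VaR}^q\,dq$, spectral risk measures with bounded non-constant spectrum, the mean absolute deviation, and Gini's mean difference. Case (V) contains Student returns satisfying Assumption 2.

For centered $X$ with quantile function $q_X$, put

$$U_X(q)=\mathbb E(X-q)^+,\qquad\Lambda_X(u)=\int_u^1q_X(y)\,dy.$$

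For $0<u<1$ we have, see Rockafellar and Uryasev [15],

$$\Lambda_X(u)=\min_q\{U_X(q)+(1-u)q\}=\max_{\mathbb P(E)=1-u}\mathbb E[X\mathbf 1_E].\tag{3.2}$$

The minimum is attained exactly at the $u$-quantiles of $X$.

In case (C) there is a set $\mathcal M$ of measures on $(0,1)$ with uniformly bounded masses such that, for centered $X$ and $Y$,

$$D(X)=\max_{\nu\in\mathcal M}\int\Lambda_X\,d\nu,\qquad|D(X)-D(Y)|\le C\sup_u|\Lambda_X(u)-\Lambda_Y(u)|.\tag{3.3}$$

This is the representation of Kusuoka [13]. Indeed, the Hahn–Banach theorem gives $D(X)=\max_W\mathbb E[WX]$ over a bounded subset of $L^\infty$. Law invariance and the Hardy–Littlewood inequality allow us to replace $\mathbb E[WX]$ by $\int q_Wq_X\,du=\int\Lambda_X\,dq_W$. Since $\Lambda_X>0$ on $(0,1)$ for non-constant $X$, we get $D(X)>0$ for such $X$. In particular, $\varrho>0$ in both cases.

### 3.3 Nash equilibria

**Definition 3.1.** An *equilibrium* of the $N$-period market is a deterministic list $z_1,\dots,z_N\in\mathcal V$ in which each $z_n$ maximizes $J(G_n)$, given $z_1,\dots,z_{n-1}$. We write $z^N$ for the function equal to $z_n$ on $((n-1)\delta,n\delta]$.

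If later choices are deterministic, the problem of the current self does not depend on wealth or history. Hence these lists are subgame perfect. When the maximizers are unique, there is no other subgame perfect strategy; compare [7, Section 4].

Next we construct the candidate limit, which depends on $\rho$ only through $\chi$ and $\varrho>0$. Let

$$\Gamma(x)=\frac{\varrho F'(x)}{1+\chi F'(x)},$$

and let $A$ solve

$$A'(b)=\alpha\Gamma(\varrho b-\chi A(b)),\qquad A(0)=0.\tag{3.4}$$

The right-hand side is continuous, non-increasing in $A$, and bounded if $\chi=1$. So there is a unique solution on $[0,\infty)$.

The function $\hat R(b)=\varrho b-\chi A(b)$ satisfies $\hat R'=\varrho-\chi\alpha\Gamma(\hat R)$. Hence $\min(\varrho b/2,c)\le\hat R(b)\le\varrho b$. It follows that

$$H(b)=\alpha\int_0^b\Gamma(\hat R(x))^{\alpha'}\frac{dx}x$$

is an increasing homeomorphism of $[0,\infty)$. For $\tau>0$, define

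$$\hat b(\tau)=H^{-1}\Big(\int_0^\tau\theta^{\alpha'}ds\Big),\qquad\hat z(\tau)=\hat b(\tau)\Big(\frac{\theta(\tau)}{\Gamma(\hat R(\hat b(\tau)))}\Big)^{\frac1{\alpha-1}}\omega(\tau).\tag{3.5}$$

Differentiation gives $\int_0^\tau\|\hat z\|^\alpha ds=\hat b(\tau)^\alpha$ and $\int_0^\tau m\cdot\hat z\,ds=A(\hat b(\tau))$. By (3.1), replacing $\hat z$ by a constant $z\in\mathcal V$ on $(\tau-h,\tau]$ changes $J$ by

$$h\big(1+\chi F'(\hat R(\hat b))\big)\big(\Pi(z)-\Pi(\hat z(\tau))\big)+o(h),\qquad\Pi(z)=m\cdot z-\frac{\Gamma(\hat R(\hat b))\|z\|^\alpha}{\alpha\hat b^{\alpha-1}}.$$

Since $\hat z(\tau)$ maximizes $\Pi$, the strategy $\hat z$ is an equilibrium of the Lévy market in the sense of Ekeland and Lazrak [6] used in [7]. This is the usual first-order computation; compare [7] and, for $\alpha=2$, Liang et al. [14].

**Definition 3.2.** The *invariance principle* holds if equilibria exist for all large $N$, and every choice of them satisfies $z^N\to\hat z$ in $L^\alpha(0,T)$ and uniformly on $[\tau,T]$ for each $\tau>0$.

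## 4 Analysis of (1.1) as the number of periods grows

Assumptions 1–3 are in force from now on.

**Theorem 4.1.** *Suppose that (C) holds and $\xi$ is atomless, or that (V) holds. Then the invariance principle holds. Moreover, $G_N$ converges in law to $A(\hat b(T))+\hat b(T)Z$, and $J(G_N)$ converges to the value of $J$ at this limit.*

For the proof, we first determine how much risk one additional position adds, and then follow the backward induction.

### 4.1 The risk of one additional position

With $\xi$ independent of $S(\mathbf v)$, define

$$\Delta(\mathbf v,w)=D(S(\mathbf v)+w\cdot\xi)-D(S(\mathbf v)).$$

The next four results assume (C) or (V). They are proved in Appendix A.

**Lemma 4.2.** *Consider a sequence of lists with $b(\mathbf v)\to b<\infty$. Suppose that, for each $j$, the $j$-th largest entry (zero if there is none) converges to $c_j$. Then $S(\mathbf v)$ converges in law to $X$ from (2.2) with $c_0^\alpha=b^\alpha-\sum_j\|c_j\|^\alpha$, and $D(S(\mathbf v))\to D(X)$. Moreover, for all lists,*

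$$c\,b(\mathbf v)\le D(S(\mathbf v))\le C\,b(\mathbf v).\tag{4.1}$$

Let $\ell(w)\in[0,\infty]$ be the diameter of the support of $w\cdot\xi$. Let $\gamma(Y)$ be the supremum of the lengths of the *gaps* of $Y$, that is, of the bounded components of the complement of its support, with $\sup\emptyset=0$.

**Lemma 4.3.** *For $X$ as in (2.2) and $w\in\mathcal V\setminus\{0\}$, we have $D(X+w\cdot\xi)\ge D(X)$. In case (V) the inequality is strict. In case (C), equality implies $\ell(w)<\infty$ and $\ell(w)\le\sup_j\gamma(c_j\cdot\xi)$.*

**Lemma 4.4.** *Let $\xi$ be atomless and $\eta>0$. Then $\Delta(\mathbf v,w)=o(\|w\|)$ as $\|w\|/b(\mathbf v)\to0$, uniformly over lists with $\max_k\|v_k\|\ge\eta\,b(\mathbf v)$.*

**Proposition 4.5.** *Let $\xi$ be non-lattice or $\alpha<2$, and fix $K>0$. Consider a sequence of pairs $(\mathbf v,w)$, $w\in\mathcal V\setminus\{0\}$, such that $\|w\|+\max_k\|v_k\|=o(b(\mathbf v))$ and*

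$$\sum_{k:\,\|v_k\|\le K\|w\|}\|v_k\|^\alpha\ge\tfrac12b(\mathbf v)^\alpha.\tag{4.2}$$

*Then*

$$\Delta(\mathbf v,w)=\Big(\frac\varrho\alpha+o(1)\Big)\frac{\|w\|^\alpha}{b(\mathbf v)^{\alpha-1}}.$$

This is the expansion one would obtain for stable returns. Its hypotheses concern positions that the investor chooses herself, so we have to show that every equilibrium satisfies them.

### 4.2 Properties of the equilibrium

In this subsection the hypotheses of Theorem 4.1 hold, $N$ is large, and constants do not depend on $N$ or on the equilibrium. Put $\varepsilon=\delta^{1/\alpha'}$ and $v_n=\delta^{1/\alpha}z_n$. Write $S_n$, $b_n$ and $\Delta_n(w)$ for the quantities belonging to $(v_1,\dots,v_n)$, and set

$$a_n=\mathbb EG_n=\varepsilon\sum_{k\le n}m_k\cdot v_k,\qquad R_n=\rho(G_n)=D(S_n)-\chi a_n.$$

Then $v_{n+1}$ maximizes

$$I_n(w)=\varepsilon m_{n+1}\cdot w-F\big(R_n+\Delta_n(w)-\chi\varepsilon m_{n+1}\cdot w\big)+F(R_n)$$

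over $\mathcal V$, and $I_n(v_{n+1})\ge I_n(0)=0$. The function $I_n$ is continuous. By (4.1) and $F(x)\ge F'(1)(x-1)$, it tends to $-\infty$ as $\|w\|\to\infty$, once $\varepsilon$ is below a threshold independent of $n$. So equilibria exist.

Fix $\kappa_0>0$ such that $D(S(\mathbf v))\ge2\kappa_0b(\mathbf v)$ for all lists and $\hat R(b)\ge2\kappa_0b$ on $[0,\hat b(T)+1]$. Call $n$ *regular* if

$$b_n\le\hat b(T)+1\quad\text{and}\quad R_n\ge\kappa_0b_n.$$

Let $n^*$ be the first index that is not regular, and $n^*=N$ if there is none. Hölder's inequality gives $|a_n|\le C(n\delta)^{1/\alpha'}b_n$. Hence there is $\tau_0>0$ such that

$$R_n\le Cb_n\ \text{ for all }n,\qquad R_n\ge\kappa_0b_n\ \text{ if }n\delta\le\tau_0.\tag{4.3}$$

The natural size of the positions near maturity is $s=\varepsilon^{1/(\beta-1)}$, and we put $B_n=b_n/s$. For $n<n^*$ with $b_n>0$, the convexity of $F$ yields

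$$I_n(w)\le F'(R_n)\big(g_n\|w\|-\Delta_n(w)\big),\qquad g_n:=\frac{\varepsilon\theta_{n+1}\varrho}{\Gamma(R_n)}\asymp B_n^{1-\beta}.\tag{4.4}$$

In particular, $I_n(w)\le C\varepsilon\|w\|$, and

$$\Delta_n(v_{n+1})\le g_n\|v_{n+1}\|.\tag{4.5}$$

The first lemma shows that the induction does not stall near maturity.

**Lemma 4.6.** *(a) We have $\|v_1\|\ge cs$, and $\|v_{n+1}\|\le C(b_n+s)$ for $0\le n<n^*$.*

*(b) For every $B$ there is an integer $n_B$ such that $n_B<n^*$ and $B_{n_B}>B$ for all large $N$.*

*Proof.* (a) For $0<x\le1$ we have $I_0(xs\omega_1)\ge\varepsilon s(cx-Cx^\beta)$, while $I_0(w)\le C\varepsilon\|w\|$. A small fixed $x$ gives $\|v_1\|\ge cs$.

Next, let $w=v_{n+1}$ and suppose that $\|w\|\ge C_0b_n$ with a large constant $C_0$. Then

$$R_{n+1}\ge(2\kappa_0-C\varepsilon)\|w\|-Cb_n\ge\kappa_0\|w\|\ge2R_n.$$

Therefore $0\le I_n(w)\le C\varepsilon\|w\|-\frac12R_{n+1}F'(R_{n+1}/2)$. This gives $F'(\kappa_0\|w\|/2)\le C\varepsilon$, and so $\|w\|\le Cs$.

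(b) By (a), $b_n\le C^ns$ for $n\le n^*$. Together with (4.3), this shows that $n^*\to\infty$.

Let $1\le n<n^*$ and $B_n\le B$. Then $\|v_1\|\ge(c/B)b_n$. For $w=xs\omega_{n+1}$ with $0<x\le1$,

$$I_n(w)\ge\varepsilon\theta_{n+1}xs-F'(R_n+\Delta_n(w))\Delta_n(w)\ge\varepsilon\big(cxs-C_B\Delta_n(w)\big).$$

By Lemma 4.4, we can choose $x$, depending only on $B$, such that the right-hand side is at least $c_B\varepsilon s$. Since $I_n(v_{n+1})\le C\varepsilon\|v_{n+1}\|$, it follows that $\|v_{n+1}\|\ge c_B's$. Thus $B_n^\alpha$ grows by at least a fixed amount per step until $B_n>B$. ∎

**Lemma 4.7.** *Along any sequence of pairs $(N,n)$ with $n\le n^*$ and $B_n\to\infty$, we have $\max_{k\le n}\|v_k\|/b_n\to0$.*

*Proof.* Suppose not. Let $k_j$ be the index of the $j$-th largest of $v_1,\dots,v_n$. Along a subsequence, $v_{k_j}/b_n\to c_j$ for all $j$, and $c_1\ne0$. By Lemma 4.2 and a diagonal argument, we may also assume that $S_{k_j-1}/b_n$ converges in law to some $X_j$ whenever $c_j\ne0$. This $X_j$ has the form (2.2), and its non-zero vector coefficients are among the $c_i$.

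If $c_j\ne0$, then $B_{k_j}\to\infty$. Lemma 4.6(a) gives $B_{k_j-1}\to\infty$, so $g_{k_j-1}\to0$. Dividing (4.5) by $b_n$ and passing to the limit, we obtain

$$D(X_j+c_j\cdot\xi)=D(X_j).$$

In case (V), this contradicts Lemma 4.3. In case (C), that lemma shows that all $\ell(c_j)$ are finite and at most $\bar\gamma:=\sup_i\gamma(c_i\cdot\xi)$. In particular, $\bar\gamma>0$.

Now $\ell$ is a seminorm on the finite-dimensional space where it is finite, and $c_i\to0$. Hence $\gamma(c_i\cdot\xi)\le\ell(c_i)\to0$, and $\bar\gamma$ is attained at some $c_i\ne0$. The support of $c_i\cdot\xi$ has at least three points. So $\bar\gamma<\ell(c_i)\le\bar\gamma$, a contradiction. ∎

**Proposition 4.8.** *Along any sequence of pairs $(N,n)$ with $n<n^*$ and $B_n\to\infty$,*

$$v_{n+1}=y_n(\omega_{n+1}+o(1)),\qquad y_n:=b_n(g_n/\varrho)^{\frac1{\alpha-1}}.$$

*Proof.* *Step 1: an upper bound.* Let $\kappa=1-\frac{\beta-1}{\alpha-1}<1$. By (4.4), $y_n\asymp sB_n^\kappa$. We show that $r_k:=\|v_k\|/(sB_k^\kappa)$ is bounded for $1\le k\le n^*$. Put

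$$M_n=\max\{\|v_k\|:k\le n,\ b_k^\alpha>b_n^\alpha/2\}.$$

The indices in this set contribute at least half of $b_n^\alpha$. So (4.2) holds whenever $K\|w\|\ge M_n$. With $K=2^{1+|\kappa|/\alpha}$, we also have

$$M_n\le\tfrac K2\,sB_n^\kappa\max_{k\le n}r_k.\tag{4.6}$$

By Lemma 4.7 and Proposition 4.5, we can fix $B$ such that the following holds for all $n<n^*$ with $B_n\ge B$. First, $(B_n/B_{n+1})^\kappa\le2$. Second, if $K\|v_{n+1}\|\ge M_n$, then

$$\Delta_n(v_{n+1})\ge\frac\varrho{2\alpha}\|v_{n+1}\|^\alpha b_n^{1-\alpha}.$$

There are now three cases.

- If $B_n<B$, then $r_{n+1}\le B_{n+1}^{1-\kappa}\le C$ by Lemma 4.6(a).
- If $B_n\ge B$ and $K\|v_{n+1}\|<M_n$, then $r_{n+1}\le\max_{k\le n}r_k$ by (4.6).
- Otherwise, the last display and (4.5) give $\|v_{n+1}\|\le Cy_n$, so $r_{n+1}\le C$.

By induction the $r_k$ are bounded. Consequently, $M_n\le C_1y_n$ and $\|v_{n+1}\|\le C_1y_n$ along our sequence, for some $C_1\ge1$.

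*Step 2: the maximizer.* Let $x_0=1/(2\alpha')$. Since $y_n/b_n\to0$, Proposition 4.5 with $K=C_1/x_0$ gives

$$\Delta_n(y_nx)=g_ny_n\big(\|x\|^\alpha/\alpha+o(1)\big),$$

uniformly over $x\in\mathcal V$ with $x_0\le\|x\|\le C_1$. For these $x$, the argument of $F$ in $I_n(y_nx)$ is $R_n+O(g_ny_n)=R_n(1+o(1))$. By Assumption 3 and the mean value theorem,

$$\frac{I_n(y_nx)}{F'(R_n)g_ny_n}=\frac{m_{n+1}\cdot x}{\theta_{n+1}}-\frac{\|x\|^\alpha}\alpha+o(1).$$

The main term has the unique maximizer $\omega_{n+1}$, with value $2x_0$. For $\|x\|<x_0$, the left-hand side is at most $x_0$ by (4.4). The claim follows by passing to subsequences along which $n\delta$ and $v_{n+1}/y_n$ converge. ∎

### 4.3 Passage to continuous time

**Proof of Theorem 4.1.** By Lemma 4.6 and a diagonal argument, there are $n_0=n_0(N)<n^*$ with $B_{n_0}\to\infty$, $b_{n_0}\to0$ and $n_0\delta\to0$. The error terms below are uniform over indices between $n_0$ and $n^*$ as $N\to\infty$.

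Lemmas 4.7 and 4.2 give $b_{n+1}/b_n\to1$ and

$$b_{n+1}-b_n=(1+o(1))\frac{\|v_{n+1}\|^\alpha}{\alpha b_n^{\alpha-1}},\qquad R_n=\varrho b_n-\chi a_n+o(1).$$

Since $\varepsilon^{1/(\alpha-1)}=\delta^{1/\alpha}$, Proposition 4.8 reads

$$z_{n+1}=b_n\Big(\frac{\theta_{n+1}}{\Gamma(R_n)}\Big)^{\frac1{\alpha-1}}(\omega_{n+1}+o(1)).\tag{4.7}$$

Combining these relations, we obtain

$$a_{n+1}-a_n=(1+o(1))\,\alpha\Gamma(R_n)(b_{n+1}-b_n),\tag{4.8}$$

$$\delta\theta_{n+1}^{\alpha'}=(1+o(1))\,\alpha\Gamma(R_n)^{\alpha'}\frac{b_{n+1}-b_n}{b_n}.\tag{4.9}$$

Let $\tilde A$ be the polygon through the points $(b_n,a_n)$, $n_0\le n\le n^*$. By (4.8), it satisfies the differential equation in (3.4) with error $o(1)$ on a bounded interval. The right-hand side of (3.4) is non-increasing in $A$, so $\frac d{db}|\tilde A-A|\le o(1)$ almost everywhere. Both functions start at $o(1)$. Hence

$$a_n=A(b_n)+o(1),\qquad R_n=\hat R(b_n)+o(1).$$

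Now sum (4.9). By regularity, the terms with $b_n\le\eta$ contribute $O(\eta^{(\beta-1)\alpha'})$. The remaining terms form, up to $o(1)$, a Riemann sum for the integral defining $H$. Letting $N\to\infty$ and then $\eta\to0$, we get

$$\int_0^{n\delta}\theta^{\alpha'}d\tau=H(b_n)+o(1),\qquad\text{so that}\qquad b_n=\hat b(n\delta)+o(1).$$

It follows that $n^*$ is regular for large $N$. Indeed, $b_{n^*}<\hat b(T)+1$. The inequality $R_{n^*}\ge\kappa_0b_{n^*}$ holds by (4.3) if $n^*\delta\le\tau_0$. Otherwise it follows from $R_{n^*}\ge2\kappa_0b_{n^*}-o(1)$ and $b_{n^*}\ge\hat b(\tau_0)-o(1)$. Therefore $n^*=N$.

Now (4.7) gives $z^N\to\hat z$ uniformly on each $[\tau,T]$. In addition,

$$\int_0^T\|z^N\|^\alpha d\tau=b_N^\alpha\to\hat b(T)^\alpha=\int_0^T\|\hat z\|^\alpha d\tau,$$

which yields convergence in $L^\alpha$. The statements on $G_N=a_N+S_N$ and $J(G_N)=a_N-F(R_N)$ follow from Lemmas 4.7 and 4.2. ∎

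## 5 Explicit solutions and counterexamples

In this section, $d=1$ and $\mathcal V=\mathbb R_{\ge0}$. Unless stated otherwise, $m=\theta$ is constant.

In case (C) the equilibrium is then unique. Indeed, two different maximizers would have different risks, at least one of them positive. By Assumption 3 and the convexity of $\rho$, their midpoint would be strictly better.

If $\chi=0$ and $F(x)=\lambda(x^+)^\beta$, define $\bar s$ by $\lambda\beta\bar s^{\beta-1}=\varepsilon\theta$. By homogeneity, $v_n=\bar s\,\bar v_n$, where the sequence

$$\bar v_n=\operatorname*{arg\,max}_{v\ge0}\Big\{v-\frac1\beta D(\bar S_{n-1}+v\xi_n)^\beta\Big\},\qquad\bar S_n=\sum_{k\le n}\bar v_k\xi_k,\tag{5.1}$$

does not depend on $N$.

### 5.1 The binomial model

**Theorem 5.1.** *Let $\xi=\pm1$ with equal probabilities, so that $L$ is a standard Brownian motion.*

*(a) Let $\rho$ be $\mathrm{VaR}^p$, $\mathrm{AVaR}^p$, or one of their centered versions, with $p<1/4$. For large $N$, the equilibrium is unique and $z_n=0$ for all $n\ge2$. In contrast, $\hat z>0$ on $(0,T]$.*

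*(b) Let $\rho(X)=\mathbb E|X-\mathbb EX|$ and $F(x)=\lambda(x^+)^2$. Then $z_n=\theta/\lambda$ for all $n\ge3$, whereas $\hat z\equiv\frac\pi4\cdot\frac\theta\lambda$.*

*Proof.* (a) The variable $v\xi_1+w\xi_2$ takes its minimum $-(v+w)$ with probability at least $1/4>p$. Hence $D(v\xi_1+w\xi_2)=v+w$. With at most two non-zero positions, the criterion is therefore

$$\varepsilon\theta x-F((1-\chi\varepsilon\theta)x),\qquad x=v+w.$$

For large $N$, this function has a unique maximizer, and the self of period $1$ chooses it. By induction, every other self chooses zero.

(b) Since $\varrho^2=2/\pi$, formula (3.5) gives $\hat z=\theta/(2\lambda\varrho^2)=\pi\theta/(4\lambda)$. On the tree, $z_n=\bar v_n\theta/(2\lambda)$. We show that $\bar v=(1,1,2,2,2,\dots)$.

We have $\mathbb E|\bar S_{n-1}+v\xi_n|=\mathbb E\max(|\bar S_{n-1}|,v)$, which gives $\bar v_1=\bar v_2=1$. Let $n\ge3$ and assume the claim up to $n-1$. Then $\bar S_{n-1}$ takes even values. With $D_n=\mathbb E|\bar S_{n-1}+2\xi_n|$, the one-sided derivatives show that $v=2$ is optimal if and only if

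$$D_n\,\mathbb P(\bar S_{n-1}=0)\le1\le D_n\,\mathbb P(|\bar S_{n-1}|\le2).\tag{5.2}$$

Let $(W_k)$ be a simple random walk and $u_j=\binom{2j}j4^{-j}$. Recall that

$$\mathbb P(W_{2j}=0)=\mathbb P(W_{2j-1}=1)=u_j,\qquad\mathbb E|W_{2j-1}|=\mathbb E|W_{2j}|=2ju_j.$$

The law of $\bar S_{n-1}/2$ is the equal mixture of the laws of $W_{n-3}$ and $W_{n-2}$, and $D_n=\mathbb E|W_{n-2}|+\mathbb E|W_{n-1}|$. For $j\ge1$ this yields:

| $n$ | $D_n$ | $\mathbb P(\bar S_{n-1}=0)$ | $\mathbb P(\bar S_{n-1}\in\{-2,2\})$ |
|---|---|---|---|
| $2j+1$ | $4ju_j$ | $u_{j-1}/2$ | $u_j$ |
| $2j+2$ | $(4j+1)u_j$ | $u_j/2$ | $u_j$ |

From $u_j/u_{j-1}=(2j-1)/(2j)$ we see that $(2j+1)u_j^2$ decreases from $1$ at $j=0$, and that $4ju_j^2$ increases from $1$ at $j=1$. The left-hand side of (5.2) equals $(2j-1)u_{j-1}^2$ or $(2j+\frac12)u_j^2$, so it is at most $1$. The right-hand side is at least $4ju_j^2\ge1$. ∎

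**Remark 5.2.** The two sides of (5.2) tend to $2/\pi$ and $6/\pi$. Suppose that $\theta$ is constant only near maturity and that $2/\pi<\theta(\tau)/\theta(0)<6/\pi$ throughout. The same proof, with $\theta_n/\theta(0)$ in the middle of (5.2), gives $z_n=\theta(0)/\lambda$ for all $n\ge3$ and large $N$. So the binomial investor does not react at all while the market price of risk varies by almost a factor of three.

### 5.2 Necessity of atomless returns

**Theorem 5.3.** *Suppose that $\xi$ has an atom. Then there are a shift-invariant $\rho$ satisfying (C) and an exponent $\beta>1$ such that, for $F(x)=\lambda(x^+)^\beta$ and every $N$, the equilibrium has $z_n=0$ for all $n\ge3$.*

*Proof.* Let $\mathbb P(\xi=x_0)=\eta>0$. We start from the Luxemburg seminorm

$$D_0(X)=\inf\Big\{y>0:\mathbb E\sqrt{1+(X-\mathbb EX)^2/y^2}\le2\Big\}.$$

It lies between $\frac12\mathbb E|X-\mathbb EX|$ and $\mathbb E|X-\mathbb EX|$. By the implicit function theorem, $k(v)=D_0(\xi_1+v\xi_2)$ is continuously differentiable, and $k'(0)=0$ because $\mathbb E\xi_2=0$. The function $k$ is convex, and strict Jensen's inequality gives $k(v)>k(0)$ for $v>0$. We can therefore fix $v>0$ with

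$$0<g:=2k'(v)<\min\{k(0),\ \eta^2\,\mathbb E\xi^+\}.$$

Let $Y=\xi_1+v\xi_2$ and $y_0=(1+v)x_0$, so that $\mathbb P(Y=y_0)\ge\eta^2$. Define

$$E=\{Y>y_0\}\cup\{Y=y_0,\ \xi_3>0\},\qquad u=1-\mathbb P(E)\in(0,1).$$

The event $E$ attains the maximum in (3.2) for $Y$. Hence, for $w\ge0$,

$$\Lambda_{Y+w\xi_3}(u)\ge\Lambda_Y(u)+w\eta^2\,\mathbb E\xi^+.$$

Put $K=D_0(Y)/\Lambda_Y(u)$. Then $K\ge1$, since $\Lambda_Y\le\frac12\mathbb E|Y|$. The risk measure

$$\rho(X)=D(X):=D_0(X)+\max\{D_0(X),\ K\Lambda_{X-\mathbb EX}(u)\}$$

satisfies (C). We have $g<D(\xi)<D(Y)=2k(v)$ and, for all $w\ge0$,

$$D(\xi_1+w\xi_2)\ge2k(w)\ge D(Y)+g(w-v),\qquad D(Y+w\xi_3)\ge D(Y)+gw.\tag{5.3}$$

Define $\beta>1$ by $(D(Y)/D(\xi))^{\beta-1}=D(\xi)/g$. The first step of (5.1) gives $(\bar v_1D(\xi))^{\beta-1}D(\xi)=1$, and hence

$$(\bar v_1D(Y))^{\beta-1}g=1.$$

By the first inequality in (5.3), zero is a supergradient of the second objective at $v\bar v_1$. Thus $\bar v_2=v\bar v_1$. In the same way, the second inequality gives $\bar v_3=0$. All further selves face the same problem as the third. ∎

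**Corollary 5.4.** *Let $\rho$ be shift-invariant and satisfy (C), let $F(x)=\lambda(x^+)^\beta$, and let $\xi$ be non-lattice or $\alpha<2$. Then either the invariance principle holds, or $z^N\to0$ in $L^\alpha(0,T)$.*

*Proof.* If $\sum\bar v_n^\alpha<\infty$, then $\|z^N\|_{L^\alpha}=b_N\le C\bar s\to0$. Otherwise the conclusion of Lemma 4.6(b) holds. Apart from that statement, the proof of Theorem 4.1 needs only Proposition 4.5 and that the support of $\xi$ has at least three points. Both are available here. ∎

For these preferences, a positive but wrong limit as in Theorem 5.1(b) can therefore occur only for lattice returns with finite variance.

### 5.3 Value at Risk with skewed returns

**Theorem 5.5.** *Let $\rho$ be $\mathrm{VaR}^p$ or its centered version, with $0<p<1/2$. There is a mixture $\xi$ of two normal laws, with mean zero and variance one, such that equilibria exist for large $N$ but no subsequence of them converges to $\hat z$ in $L^2(0,T)$.*

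*Proof.* Here $Z$ is standard normal. Let $Z'$ be an independent copy, let $E$ be an independent event of probability $\eta$, and put

$$\zeta=Z'+\frac\varrho2\Big(1-\frac{\mathbf 1_E}\eta\Big).$$

This variable is centered and converges in law to $Z'+\varrho/2$ as $\eta\to0$. Hence $D(\zeta)\to\varrho/2$ and $D(Z+\zeta)\to(\sqrt2-\frac12)\varrho<\varrho$. Fix $\eta$ with $D(\zeta)>0$ and $D(Z+\zeta)<\varrho$, and let $\xi=\zeta/\mathrm{sd}(\zeta)$.

The function $w\mapsto D(S_n+w\xi)$ is continuous and asymptotic to $wD(\xi)$ as $w\to\infty$. So equilibria exist for large $N$, as in Section 4.2.

Suppose that $z^N\to\hat z$ in $L^2$ along a subsequence, and write $b=\hat b(T)$ and $a=A(b)$. Then $\max_kv_k\to0$, so $S_{N-1}$ and $S_N$ converge in law to $bZ$. Consequently,

$$J(G_N)\to a-F(b\varrho-\chi a).$$

If the self of period $N$ chooses $v_N=b\cdot\mathrm{sd}(\zeta)$ instead, her value tends to $a-F(bD(Z+\zeta)-\chi a)$. This is strictly larger, because $b\varrho-\chi a=\hat R(b)>0$. This contradicts the equilibrium property. ∎

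## 6 Conclusion

For sublinear, $L^1$-continuous risk measures, the equilibrium of the stable market describes the time-consistent investor in every atomless market satisfying Assumptions 1 and 2, even when the return law is singular. For one asset, no return law with an atom has this property for all such preferences. In particular, binomial trees can give the wrong answer however fine they are, while an arbitrarily small independent uniform perturbation of the steps restores the Black–Scholes limit in case (C). We have not treated non-linear reward functions, time-dependent risk aversion, or risk measures that are finite only on $L^r$ with $r>1$. A description of all possible limits on lattices remains open.

## Appendix A Proofs

**Proof of Lemma 4.2.** Order the entries by decreasing norm. Those after the $j$-th have norm at most $b(\mathbf v)j^{-1/\alpha}$. By (2.1), their sum has the characteristic function

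$$\exp\Big(-\psi(t)\sum_{k>j}\|v_k\|^\alpha+o(1)\Big),$$

where $o(1)$ refers to $j\to\infty$ and is uniform along the sequence. Passing to the limit first along the sequence and then in $j$ proves convergence in law. The same estimate shows that the series in (2.2) converges in probability, and hence almost surely.

Next, (2.1) implies $|1-\mathbb Ee^{itS(\mathbf v)}|\le Cb(\mathbf v)^\alpha|t|^\alpha$. The truncation inequality gives

$$\mathbb P(|S(\mathbf v)|>x)\le Cb(\mathbf v)^\alpha x^{-\alpha}.$$

So the sums are uniformly integrable, $X$ is centered, and $\Lambda_{S(\mathbf v)}\to\Lambda_X$ uniformly. In case (C), (3.3) gives $D(S(\mathbf v))\to D(X)$. In case (V), either $X=0$ or $X$ is symmetric with a strictly positive density, so the quantiles converge.

In both cases, $0<D(X)<\infty$ if $b=1$. Every sequence of lists with $b(\mathbf v)=1$ has a subsequence as in the lemma. So (4.1) follows by homogeneity. ∎

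**Proof of Lemma 4.3.** Put $Y=w\cdot\xi$. If $X=0$, the inequality is strict, so assume $X\neq0$.

*Case (V).* Symmetric unimodal laws are closed under convolution (Wintner's theorem) and under weak limits, see [5, Chapter 1]. So $X$ is symmetric unimodal. For $q=D(X)$ and all $y$, we have

$$\mathbb P(|X+y|\le q)\le\mathbb P(|X|\le q)=1-2p,$$

with strict inequality for large $|y|$. Since $Y$ is unbounded, $\mathbb P(|X+Y|\le q)<1-2p$. Thus $D(X+Y)>q$.

*Case (C).* Jensen's inequality gives $U_{X+Y}\ge U_X$. Hence $\Lambda_{X+Y}\ge\Lambda_X$ and $D(X+Y)\ge D(X)$.

Suppose that equality holds. A maximizer $\nu$ for $X$ in (3.3) is non-zero, so $\Lambda_{X+Y}(u)=\Lambda_X(u)$ for some $u\in(0,1)$. Let $q$ be a $u$-quantile of $X+Y$. By (3.2), $q$ is also a $u$-quantile of $X$, and $U_{X+Y}(q)=U_X(q)$.

The inequality $\mathbb E(x+Y-q)^+\ge(x-q)^+$ is strict for $x$ in the interval $(q-\operatorname{ess\,sup}Y,\ q-\operatorname{ess\,inf}Y)$. So $X$ gives no mass to this interval. The interval contains $q$, and $X$ has mass on both sides of $q$. It therefore lies in a gap of $X$, which shows that $\ell(w)<\infty$ and $\ell(w)\le\gamma(X)$.

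It remains to prove $\gamma(X)\le\bar\gamma:=\sup_j\gamma(c_j\cdot\xi)$. If $c_0>0$, then $X$ has no gaps, so let $c_0=0$. For independent $V$ and $V'$, we have $\gamma(V+V')\le\max\{\gamma(V),\gamma(V')\}$. Indeed, two points of the sum of the supports can be joined by moving first through one support and then through the other. Thus the partial sums of (2.2) have no gap longer than $\bar\gamma$.

Suppose that $(x,y)$ is a gap of $X$ with $y-x>\bar\gamma+2\eta$ for some $\eta>0$. A sufficiently long partial sum has mass below $x+\eta$ and above $y-\eta$. Its support therefore meets $[x+\eta,y-\eta]$. The independent remainder lies in $(-\eta/2,\eta/2)$ with positive probability. Hence $\mathbb P(x<X<y)>0$, a contradiction. ∎

**Proof of Lemma 4.4.** By homogeneity, let $b(\mathbf v)=1$. Write $S=S(\mathbf v)$ and $Y=w\cdot\xi$.

*Case (C).* Let $Q(h)$ be the supremum of $\mathbb P(|\omega\cdot\xi-x|\le h)$ over $x\in\mathbb R$ and unit vectors $\omega\in\mathcal V$. By compactness and the absence of atoms, $Q(h)\to0$ as $h\to0$. Conditioning on all summands except the one with the largest weight gives $\mathbb P(|S-q|\le h)\le Q(h/\eta)$. Now use $\mathbb EY=0$ and

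$$0\le(x+y)^+-x^+-y\mathbf 1_{\{x>0\}}\le|y|\mathbf 1_{\{|x|\le|y|\}}.$$

By dominated convergence, uniformly in $q$,

$$0\le U_{S+Y}(q)-U_S(q)\le\mathbb E\big[|Y|\,Q(|Y|/\eta)\big]=o(\|w\|).$$

The claim follows from (3.2) and (3.3).

*Case (V).* Since $f_\omega(x)\le1/(2|x|)$, the densities $f_\omega$ are uniformly bounded and uniformly equicontinuous. The densities $f_S$ inherit these properties from the summand with the largest weight. By tightness of the other summands, they are also uniformly bounded away from zero on compact sets. Therefore, uniformly in $q$,

$$\mathbb P(S+Y\le q)-\mathbb P(S\le q)=\mathbb E\int_q^{q-Y}\big(f_S(x)-f_S(q)\big)\,dx=o(\|w\|).$$

The quantile $D(S)$ is bounded by (4.1), so it moves by $o(\|w\|)$. ∎

**Proof of Proposition 4.5.** By homogeneity, let $b(\mathbf v)=1$. Write $S=S(\mathbf v)$, $Y=w\cdot\xi$, $h=\|w\|$, and $\mathcal I=\{k:\|v_k\|\le Kh\}$. Let $\varphi_S$ be the characteristic function of $S$. By (2.1),

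$$\varphi_S(t)\to e^{-\psi(t)},\qquad\frac{1-\varphi(tw)}{h^\alpha}\to\psi(t),\qquad|1-\varphi(tw)|\le Ch^\alpha|t|^\alpha.\tag{A.1}$$

*Case (C).* From $|x|=\frac1\pi\int_{\mathbb R}(1-\cos tx)t^{-2}dt$ and $\mathbb EY=0$, we get

$$U_{S+Y}(q)-U_S(q)=\frac1{2\pi}\int_{\mathbb R}e^{-itq}\varphi_S(t)\frac{1-\varphi(tw)}{t^2}\,dt.\tag{A.2}$$

*Step 1: low frequencies.* Call $\Theta>0$ admissible if $|\varphi(v)|<1$ for all $v\in\mathcal V$ with $0<\|v\|\le K\Theta$. Small $\Theta$ are always admissible, and all $\Theta$ are admissible if $\xi$ is non-lattice. For admissible $\Theta$, (2.1) and compactness give

$$|\varphi(tv_k)|\le\exp(-c_\Theta\|v_k\|^\alpha|t|^\alpha),\qquad k\in\mathcal I,\ |t|\le\Theta/h.\tag{A.3}$$

By (4.2), $|\varphi_S(t)|\le\exp(-c_\Theta|t|^\alpha/2)$ in this range. Since $\alpha>1$, dominated convergence applies. The part $|t|\le\Theta/h$ of (A.2) equals $h^\alpha(\Xi(q)+o(1))$, uniformly in $q$, where

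$$\Xi(q)=\frac1{2\pi}\int_{\mathbb R}e^{-itq-\psi(t)}\frac{\psi(t)}{t^2}\,dt=\frac d{dy}U_{(1+y)^{1/\alpha}Z}(q)\Big|_{y=0}=\frac1\alpha\mathbb E[Z\mathbf 1_{\{Z>q\}}].$$

The middle equality follows from (A.2) applied to stable variables.

*Step 2: high frequencies.* Fix an admissible $\Theta_0$ and put $l=\Theta_0/h$. Split $\mathcal I$ into two parts, each with $\sum\|v_k\|^\alpha\ge1/5$. Let $\varphi_1$ and $\varphi_2$ be the characteristic functions of the corresponding sums. Then

$$|\varphi_S|\le\varphi_*:=\tfrac12(|\varphi_1|^2+|\varphi_2|^2),$$

and $\varphi_*$ is a non-negative characteristic function. The triangular kernel has a non-negative Fourier transform. Hence, for every $x$,

$$\int\varphi_*(t)\Big(1-\frac{|t-x|}l\Big)^+dt\le\int\varphi_*(t)\Big(1-\frac{|t|}l\Big)^+dt\le C,$$

where the last bound uses (A.3). So the integral of $|\varphi_S|$ over any interval of length $l$ is bounded by a constant. For $\Theta\ge\Theta_0$, the part $|t|>\Theta/h$ of (A.2) is therefore at most

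$$C\sum_{j\ge0}(\Theta/h+jl)^{-2}\le Ch^2/\Theta$$

in absolute value, with $C$ independent of $\Theta$. If $\alpha<2$, this is $o(h^\alpha)$ already for $\Theta=\Theta_0$. If $\alpha=2$, then $\xi$ is non-lattice and we can take $\Theta$ arbitrarily large. In both cases,

$$U_{S+Y}-U_S=h^\alpha(\Xi+o(1))\quad\text{uniformly on }\mathbb R.$$

*Step 3: the risk measure.* By (3.2), the difference $\Lambda_{S+Y}(u)-\Lambda_S(u)$ lies between the values of $U_{S+Y}-U_S$ at a $u$-quantile of $S+Y$ and at a $u$-quantile of $S$. Both distribution functions converge uniformly to that of $Z$. So both quantiles $q$ satisfy $\mathbb P(Z\le q)=u+o(1)$, uniformly in $u$.

Moreover, $\Xi(q)=\Lambda_Z(\mathbb P(Z\le q))/\alpha$, the function $\Lambda_Z$ is uniformly continuous, and $\Lambda_S\to\Lambda_Z$ uniformly. We conclude that

$$\sup_u\big|\Lambda_{S+Y}(u)-(1+h^\alpha/\alpha)\Lambda_S(u)\big|=o(h^\alpha).$$

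By (3.3) and homogeneity, $D(S+Y)=(1+h^\alpha/\alpha)D(S)+o(h^\alpha)$. Since $D(S)\to\varrho$, the claim follows.

*Case (V).* The family $\{f_\omega\}$ is compact in $L^1$ by Scheffé's lemma, and it is bounded in $L^2$. The Riemann–Lebesgue lemma, (2.1), and Plancherel's theorem give

$$|\varphi(v)|\le\exp(-c\min\{\|v\|,1\}^\alpha)\ \text{ on }\mathcal V,\qquad\sup_\omega\int_{|t|>1}\frac{|\varphi(t\omega)|}{|t|}\,dt<\infty.$$

Let $v_*$ be a largest entry of $\mathbf v$, and put $l=1/\min\{\|v_*\|,Kh\}$. All entries indexed by $\mathcal I$ have norm at most $1/l$. Using those other than $v_*$, we obtain from (4.2)

$$|\varphi_S(t)|\le|\varphi(tv_*)|\exp(-c\min\{|t|,l\}^\alpha).$$

For fixed $x\in\mathbb R$, Fourier inversion gives

$$\mathbb P(S+Y\le q+xh^\alpha)-\mathbb P(S\le q)=\frac1{2\pi}\int_{\mathbb R}e^{-itq}\varphi_S(t)\frac{1-\varphi(tw)e^{-itxh^\alpha}}{it}\,dt.$$

The part $|t|>l$ is $O(e^{-cl^\alpha})=o(h^\alpha)$. On the remaining part we use (A.1) and dominated convergence, and identify the limit from the stable case as in Step 1. Uniformly in $q$, the left-hand side equals

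$$h^\alpha\big((x-q/\alpha)f_Z(q)+o(1)\big),$$

where $f_Z$ is the density of $Z$. Take $q=D(S)$, which is the $(1-p)$-quantile of $S$ and tends to $\varrho$. The expression is eventually positive if $x>\varrho/\alpha$ and eventually negative if $x<\varrho/\alpha$. Hence $\Delta(\mathbf v,w)/h^\alpha\to\varrho/\alpha$. ∎
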